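\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,enumitem,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\Reg}{\mathcal{R}_\delta}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\nH}[1]{\lVert #1\rVert_{\Hk}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\proofstep}[1]{\par\medskip\noindent\textit{\textbf{#1}}\par\smallskip}

\begin{document}
\title{\bf The Minimax Price of Removing the Noise Premium from Adversarial Training}
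\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Response noise adds a first-order norm penalty to adversarial training in a
reproducing kernel Hilbert space (RKHS). Xie and Huo call this penalty the
\textit{noise premium}. We ask how closely any method that sees only noisy
responses can match adversarial training on noise-free responses. Subtracting
the mean absolute noise does not match it, even with infinite data. We
determine the minimax regret for this problem up to constant factors, under the
usual source and eigenvalue conditions and for every radius \(\delta\) below a
constant. If \(n^{-\gamma}\) is the minimax prediction rate, the regret is of order
\[
n^{-2\gamma}+\delta\,\{n\log(e+\delta/\delta_n)\}^{-\gamma}
\]
for an explicit critical radius \(\delta_n\). The upper bound holds for every
bounded kernel and for unknown noise with four moments. It is attained by
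deconvolving the adversarial loss against the fluctuations of an undersmoothed
ridge fit. The lower bound holds for all estimators and every periodic Sobolev
kernel. The method extends to input-space attacks. Without smoothness, the
minimax regret under Gaussian noise is of order \((\log n)^{-1/2}\), even for
linear predictors in one dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

Adversarial training fits a predictor to the least favorable perturbation of
each observation \citep{madry2018}. In regression the observed response is
noisy, and the training adversary uses the noise to choose its direction of
attack. The fitted predictor therefore differs from the one that would be
obtained from exact responses. This paper determines the statistical cost of
undoing that difference.

We work with the feature-space formulation of \citet{ribeiro2025}, in which each
kernel feature may be moved by at most \(\delta\) in the RKHS \(\Hk\). For
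\(Y=f^*(X)+\varepsilon\), the population objective is
\(\E(|Y-f(X)|+\delta\nH f)^2\). \citet{xie2026} observed that it contains the
penalty \(2\delta\E|\varepsilon|\nH f\), which they named the noise premium.
They showed that subtracting an estimate of this penalty restores the minimax
rate for unperturbed prediction, up to a logarithm. Their results do not say
whether the corrected predictor is as robust as it could be.

The natural benchmark for that question is the objective with the noise taken
out,
\begin{equation}\label{eq:L}
L_\delta(f)=\E\big(|f^*(X)-f(X)|+\delta\nH f\big)^2 .
\end{equation}
Up to an additive constant, \(L_\delta\) is also the prediction loss against an
attacker who knows the input, the predictor and the regression function, but
cannot foresee the noise in the response. We measure a method by its regret
\(L_\delta(\widehat f)-\min L_\delta\). The worst-case order of
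\(L_\delta(\widehat f)\) itself would be too coarse a criterion, since it is
attained by kernel ridge regression (KRR) with no adversarial training.

Our main result gives the minimax regret as a function of both \(n\) and
\(\delta\). Let \(r_n=n^{-\gamma}\) be the minimax \(L^2\) prediction rate under
the source and eigenvalue conditions of \citet{xie2026}. For an explicit
\(\delta_n\ge r_n\) and all \(\delta\) below a constant, the minimax regret has
order
\begin{equation}\label{eq:phases}
\begin{cases}
r_n^2, & \delta\le r_n,\\
\delta\, r_n, & r_n\le\delta\le\delta_n,\\
\delta\,\{n\log(e\delta/\delta_n)\}^{-\gamma}, & \delta\ge\delta_n .
\end{cases}
\end{equation}
The upper and lower bounds match without logarithmic gaps, including near
\(\delta_n\). At a fixed radius, the solution that includes the premium can be
estimated at a nearly parametric rate \citep[Theorem~3.3]{xie2026}. By
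\eqref{eq:phases}, removing the premium brings back the full nonparametric
difficulty, and the regret scales with the prediction error instead of its
square. The last regime also shows that the optimal regret is smaller than
\(\delta\) times the error of any estimate of \(f^*\).

The phenomenon is not specific to feature-space attacks. For input-space
attacks and any model class of sufficiently small entropy, we obtain regret
\((n\log n)^{-\gamma}\), and this rate is sharp already for linear predictors.
If \(f^*\) is only square integrable and the noise is Gaussian, the minimax
regret is of order \((\log n)^{-1/2}\) for every nontrivial kernel and every
atomless input distribution. Thus no correction of the adversarial loss removes
the effect of noise at a polynomial rate without assumptions on \(f^*\).

\subsection{Related work}
The closest work is \citet{xie2026}, whose model we use. Their lower bounds
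concern the prediction error of ordinary adversarial training, whereas ours
apply to all estimators. \citet{peng2025} find the minimax order of the total
noise-free adversarial risk over H\"older classes under input attacks.
\citet{peng2026} compares several training procedures under that risk and traces
the suboptimality of adversarial empirical risk minimization to response noise.
These rates for the total risk contain a term that does not vanish at a fixed
radius, so they do not determine the regret. \citet{xing2021} estimate the
minimizer of the noise-free adversarial risk in Gaussian linear regression by a
two-stage plug-in method. Adversarial training on preprocessed responses appears
in \citet{imaizumi2023}.

Our estimator builds on \citet{lepski1999}. They estimate the \(L^1\) norm of a
signal in Gaussian white noise by applying a bias-corrected trigonometric
approximation of \(|t|\) to an undersmoothed estimate. The replacement of \(n\)
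by \(n\log n\) originates there; see also \citet{cai2011} and \citet{han2020}.
Deconvolution kernels are due to \citet{stefanski1990}, and \citet{loustau2015}
use them in empirical risk minimization. Lower bounds from distributions whose
Fourier transforms agree near zero go back to \citet{carroll1988} and
\citet{fan1991}; see \citet{dattner2016} for quantiles.

Two further steps are needed here. First, \(\norm{f^*-f}_{L^1}\) has to be
estimated simultaneously over an RKHS ball, which is larger than the class
containing \(f^*\). We localize this problem through the curvature of
\(L_\delta\), and the localization produces \(\delta_n\). Second, a lower bound
for estimating a risk does not imply a lower bound for minimizing it. We obtain
the latter from nearly indistinguishable priors that each have a dominant atom.

\subsection{Notation}
The norm of \(L^p(\mu)\) is \(\norm\cdot_p\). For vectors in \(\R^n\), put
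\(\inner xy_n=n^{-1}\sum_ix_iy_i\) and \(\norm x_n^2=\inner xx_n\). In these
expressions a function stands for its values at \(X_1,\dots,X_n\). The relations
\(\lesssim\) and \(\asymp\) hide constants, and \(c,C\) are positive constants
that may change between lines. Unless a radius is declared fixed, no constant
depends on \(n\), \(\delta\) or \(f^*\).

Section~\ref{sec:problem} sets up the problem. Sections~\ref{sec:upper}
and~\ref{sec:lower} give the upper and lower bounds, and
Section~\ref{sec:beyond} treats other attacks and models. The proofs are in the
Appendix.

\section{Problem Formulation}\label{sec:problem}

\subsection{Kernel setup and assumptions}
Let \(X\sim\mu\), and let \(k\) be a measurable kernel with separable RKHS
\(\Hk\) and \(\sup_xk(x,x)\le1\). Write \(k_x=k(x,\cdot)\) and
\(T_kf=\E[f(X)k_X]\), and let \(\sigma_1\ge\sigma_2\ge\cdots\) be the positive
eigenvalues of \(T_k\). We observe \(n\) independent copies of \((X,Y)\).

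\begin{assumption}[Data-generating mechanism]\label{ass:model}
\(Y=f^*(X)+\varepsilon\), where \(\varepsilon\) is independent of \(X\),
\(\E\varepsilon=0\) and \(\E\varepsilon^4\le\bar v^2\). We write
\(v=\E\varepsilon^2\).
\end{assumption}

\begin{assumption}[Source condition]\label{ass:source}
\(f^*=T_k^\alpha g\) with \(\nH g\le R\), where \(0<\alpha\le1/2\).
\end{assumption}

\begin{assumption}[Polynomial eigenvalue decay]\label{ass:eigen}
\(c_\beta j^{-\beta}\le\sigma_j\le C_\beta j^{-\beta}\) for all \(j\), where
\(\beta>1\).
\end{assumption}

The last two assumptions are those of \citet[Corollary~4.3]{xie2026}. The first
is weaker than theirs, since it requires neither exponential tails nor a
condition on the absolute risk. Define
\[
s=\beta\Big(\alpha+\frac12\Big),\qquad
\gamma=\frac{s}{2s+1},\qquad
r_n=n^{-\gamma},\qquad
\delta_n=n^{-\frac{\beta(1/2-\alpha)}{2s+1}} .
\]
Here \(r_n\) is the minimax prediction rate \citep{caponnetto2007}, and
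\(n^{-1/2}\le r_n\le\delta_n\le1\).

A \emph{Sobolev model} consists of the uniform distribution on the torus
\([0,1)^d\) and a kernel
\[
k(x,x')=\sum_{l\in\mathbb Z^d}\varsigma_l\,e^{2\pi i\,l\cdot(x-x')},\qquad
\varsigma_l=\varsigma_{-l}\asymp(1+|l|)^{-\beta d},\qquad\sum_l\varsigma_l\le1 .
\]
Periodic Mat\'ern kernels are examples. Assumption~\ref{ass:eigen} holds,
\(\Hk\) is the Sobolev space \(H^{\beta d/2}\), and the source norm \(\nH g\) is
equivalent to \(\norm{f^*}_{H^{sd}}\).

\subsection{Noise-free adversarial training}
For every \(z\in\R\),
\[
\max_{\nH\Delta\le\delta}\big(z-\inner f{k_x+\Delta}_{\Hk}\big)^2
=\big(|z-f(x)|+\delta\nH f\big)^2
\]
\citep{ribeiro2025}. Taking \(z=f^*(X)\) gives \eqref{eq:L}. If \(\Delta\) may
depend on \(X\) but not on \(\varepsilon\), the largest value of
\(\E(Y-\inner f{k_X+\Delta}_{\Hk})^2\) is \(L_\delta(f)+v\).

The function \(L_\delta\) is convex, continuous and coercive. Let
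\(f_\delta^\circ\) be a minimizer, and define the regret
\[
\Reg(f)=L_\delta(f)-L_\delta(f_\delta^\circ).
\]
The target \(f_\delta^\circ\) has the ridge-order approximation error that noise
debiasing was designed to recover. However, noise debiasing does not find it.

\begin{proposition}[The noise-free target]\label{prop:target}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Under Assumption~\ref{ass:source}, \(\nH{f_\delta^\circ}\le R\) and
\(\norm{f_\delta^\circ-f^*}_2\le2R\delta^{2\alpha+1}\).
\item In a Sobolev model, let \(f^*\) be a nonzero constant, let the noise be
Gaussian with \(v>0\), and let \(0<\delta<\sqrt{\varsigma_0}\). Then every
minimizer of
\[
\E\big(|Y-f(X)|+\delta\nH f\big)^2-2\delta m\nH f
\]
has strictly positive regret, both for \(m=0\) (adversarial training) and for
\(m=\E|\varepsilon|\) (noise-debiased adversarial training).
\end{enumerate}
\end{proposition}

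\section{Deconvolved Adversarial Training}\label{sec:upper}
Expanding the square in \eqref{eq:L} gives
\[
L_\delta(f)=\norm{f^*-f}_2^2+2\delta\nH f\,\norm{f^*-f}_1+\delta^2\nH f^2 .
\]
Noise changes the first term only by a constant. The difficulty lies in
\(\norm{f^*-f}_1\), because noise rounds off the corner of the absolute value,
and subtracting a constant cannot restore it.

\subsection{A corrected absolute loss}
Fix an even probability density \(\kappa\) whose Fourier transform
\(\widehat\kappa\) is smooth and supported in \([-1,1]\). One example is the
normalized square of the inverse Fourier transform of a smooth even bump on
\([-1/2,1/2]\). For \(h>0\) and \(a\ge0\), define
\begin{equation}\label{eq:Psi}
\widehat\kappa_a(\omega)=\widehat\kappa(\omega)e^{a\omega^2/2},\qquad
\Psi_{h,a}(t)=\int|t-hu|\,\kappa_a(u)\,du .
\end{equation}
If \(G\sim N(0,ah^2)\), then \(\E\Psi_{h,a}(t+G)\) is within \(Ch\) of \(|t|\)
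for every \(t\). The Lipschitz constant of \(\Psi_{h,a}\) is at most \(Ce^a\).
We apply this loss to fitted values. Their errors are weighted sums of many
noise variables, so the Gaussian correction is accurate whatever the noise law.

\subsection{Two-stage estimator and regret}
Set
\begin{equation}\label{eq:tuning}
Q=e+\frac{\delta}{\delta_n},\qquad \ell=\log Q,\qquad
\lambda=(n\ell)^{-\frac\beta{2s+1}},\qquad \rho=(n\ell)^{-\gamma}.
\end{equation}
The first stage is KRR with penalty \(\lambda\). With \(K\) the Gram matrix and
\(\mathbf Y=(Y_1,\dots,Y_n)\), let
\[
S=K(K+n\lambda I)^{-1},\qquad \widetilde Y=S\mathbf Y,\qquad
\widehat v=\min\{\norm{\mathbf Y-\widetilde Y}_n^2,\ \bar v\}.
\]
For a constant \(A_0\ge1\), put
\[
h_i^2=A_0^2\Big(\frac{S_{ii}}\ell+\rho^2\Big),\qquad
\widehat a_i=\frac{\widehat v\,(S^2)_{ii}}{h_i^2},\qquad
\widehat A(f)=\frac1n\sum_{i=1}^n
\Psi_{h_i,\widehat a_i}\big(\widetilde Y_i-f(X_i)\big).
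\]
The second stage uses the same sample and returns
\begin{equation}\label{eq:estimator}
\widehat f_\delta\in\argmin_{\nH f\le2R}\widehat J(f),\qquad
\widehat J(f)=\norm{\widetilde Y-f}_n^2+2\delta\nH f\,\widehat A(f)
+\delta^2\nH f^2 .
\end{equation}
The objective is a continuous function of \((f(X_1),\dots,f(X_n),\nH f)\). This
vector ranges over a compact set, so a minimizer exists, and we take a
measurable one. When \(\delta<r_n\), we run the procedure at radius \(r_n\).

\begin{theorem}[Regret of deconvolved adversarial training]\label{thm:upper}
Suppose Assumptions~\ref{ass:model}--\ref{ass:eigen} hold, and let \(A_0\) be a
sufficiently large constant depending on \(\alpha,\beta,\bar v\). Then, for all
\(n\) and all \(0<\delta\le1\),
\[
\E\,\Reg(\widehat f_\delta)\lesssim
n^{-2\gamma}+\delta\,\{n\log(e+\delta/\delta_n)\}^{-\gamma},
\]
where the constant depends only on \(\alpha,\beta,R,\bar v,c_\beta,C_\beta\),
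\(A_0\) and \(\kappa\).
\end{theorem}

\subsection{A convex alternative}
Problem~\eqref{eq:estimator} need not be convex. A convex problem suffices if
one gives up the logarithmic gain. Take \(\ell=1\) in the first stage, and let
\(\bar f_\delta\) minimize
\[
\frac1n\sum_{i=1}^n\big(|\widetilde Y_i-f(X_i)|+\delta\nH f\big)^2
\]
over \(\nH f\le2R\), again at radius \(r_n\) when \(\delta<r_n\). This is
ordinary adversarial training on the KRR fitted values.

\begin{corollary}[Adversarial training on fitted values]\label{cor:convex}
Under Assumptions~\ref{ass:model}--\ref{ass:eigen}, for \(0<\delta\le1\),
\[
\E\,\Reg(\bar f_\delta)\lesssim r_n^2+\delta r_n,\qquad
\norm{\bar f_\delta-f^*}_2=O_{\Pp}(r_n+\delta^{2\alpha+1}).
\]
\end{corollary}

At the radius used in \citet[Corollary~4.3]{xie2026}, we have
\(\delta^{2\alpha+1}=r_n\) and \(\delta\le\delta_n\). There \(\bar f_\delta\)
attains the minimax prediction rate and, by the next section, the minimax
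regret as well.

\section{Minimax Regret}\label{sec:lower}
The bound of Theorem~\ref{thm:upper} cannot be improved, even when the input
distribution and the noise law are known.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Fix any Sobolev model, \(0<\alpha\le1/2\), \(R>0\), and
\(\varepsilon\sim N(0,v)\) with \(v>0\). There are \(c,\delta_0,n_0>0\) such
that, for all \(n\ge n_0\) and \(0<\delta\le\delta_0\),
\[
\inf_{\widehat f}\ \sup_{\nH g\le R}\E\,\Reg(\widehat f)\ \ge\
c\Big[n^{-2\gamma}+\delta\,\{n\log(e+\delta/\delta_n)\}^{-\gamma}\Big].
\]
Here \(f^*=T_k^\alpha g\), and the infimum is over all estimators with values in
\(\Hk\).
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove \eqref{eq:phases}.
At a fixed small radius, the minimax regret is of order \((n\log n)^{-\gamma}\)
for \(\alpha<1/2\) and of order \(n^{-\gamma}\) for \(\alpha=1/2\).

\begin{remark}[Where the critical radius comes from]
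The following heuristic explains the rate. Because of the \(L^1\) term,
\(f_\delta^\circ\) behaves like a local median of \(f^*\). Following a component
of amplitude \(r_n\) at eigenvalue \(\sigma_j\) gains about \(\delta r_n\) and
costs about \(\delta^2r_n^2/\sigma_j\). So \(f_\delta^\circ\) resolves about
\((\delta r_n)^{-1/\beta}\) directions, while the data resolve
\(n^{1/(2s+1)}\). The two counts agree at \(\delta=\delta_n\). For larger
\(\delta\), each local median involves about \((\delta/\delta_n)^{1/\beta}\)
coefficients, each observed with nearly Gaussian error. Estimating their median
is a deconvolution problem, in which accuracy improves only logarithmically
with the number of coefficients.
\end{remark}

\section{Other Attacks and Models}\label{sec:beyond}

\subsection{Input-space attacks}
Let \(\mathcal U(x)\ni x\) be arbitrary perturbation sets, and let \(\mathcal F\)
be a class of functions from their union to \([-1,1]\). We assume that the
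supremum and infimum of each \(f\in\mathcal F\) over \(\mathcal U(x)\) are
measurable in \(x\). The class need not lie in \(\Hk\) or contain \(f^*\). Define
\[
L_{\mathcal U}(f)=\E\sup_{x'\in\mathcal U(X)}\big(f^*(X)-f(x')\big)^2 .
\]

\begin{theorem}[Regret under input-space attacks]\label{thm:input}
Suppose Assumptions~\ref{ass:model}--\ref{ass:eigen} hold. Suppose also that, for
some \(0<p<1/s\) and all \(0<\eta\le1\), the class \(\mathcal F\) has an
\(\eta\)-net in supremum norm of size at most \(\exp(C\eta^{-p})\). Then there is
an estimator \(\widehat f\in\mathcal F\) with
\[
\E L_{\mathcal U}(\widehat f)-\inf_{\mathcal F}L_{\mathcal U}
\lesssim(n\log n)^{-\gamma}.
\]
This rate is minimax in the following case. The input is uniform on the unit
circle in \(\R^2\), with any Sobolev model in the angle. The noise is Gaussian
with \(v>0\), \(\mathcal F=\{x\mapsto z\cdot x:|z|\le1/2\}\), and
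\(\mathcal U(x)\) is the Euclidean ball around \(x\) of a fixed, sufficiently
small radius.
\end{theorem}

\subsection{Regression functions without smoothness}
We return to feature-space attacks and drop Assumptions~\ref{ass:source}
and~\ref{ass:eigen}.

\begin{theorem}[Logarithmic regret without smoothness]\label{thm:agnostic}
Let \(\mu\) be atomless, let \(T_k\ne0\), and let \(\varepsilon\sim N(0,v)\) be
independent of \(X\), with \(v>0\) known. There is \(\delta_0>0\) such that, for
each fixed \(0<\delta\le\delta_0\), as \(n\to\infty\),
\[
\inf_{\widehat f}\ \sup_{\norm{f^*}_2\le1}\E\,\Reg(\widehat f)
\asymp\frac1{\sqrt{\log n}} .
\]
\end{theorem}

The theorem covers \(k(x,x')=xx'\) on \([-1,1]\), where feature-space and
input-space attacks coincide and only one parameter is fitted. Over the same
class of regression functions, the adversarial risk with noisy responses can be
minimized with regret \(O(n^{-1/2})\). The slow rate is therefore caused entirely
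by the removal of the noise.

\section{Discussion}\label{sec:dis}
The effect of response noise on adversarial training can be removed completely,
and \eqref{eq:phases} gives the cost. Denoising the responses before adversarial
training is optimal up to the radius \(\delta_n\). Beyond that radius,
deconvolution improves the guarantee by a logarithmic factor, and no method does
better. When smoothness is not available for denoising, regret \(\eta\) requires
a sample size exponential in \(\eta^{-2}\).

Our estimators use \(\alpha,\beta,R\) and \(\bar v\), and we have not studied
adaptation. We also do not know whether the logarithmic gain can be obtained in
polynomial time. Finally, the lower bound is proved for Sobolev models, and
other kernels with the same eigenvalues may admit smaller regret.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
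\numberwithin{equation}{section}
\section{Proofs of Main Results}

\subsection{Proof of Proposition~\ref{prop:target}: The noise-free target}
We begin with a deterministic inequality that is also used in every lower bound.

\begin{lemma}[Linearization]\label{lem:linear}
Let \(b\in\Hk\) have norm \(B>0\), and suppose that
\(|\inner bq_{\Hk}|\le\Lambda B\norm q_1\) for all \(q\in\Hk\). For any
\(f^*\in L^2(\mu)\) and any \(f=b+q\) and \(f_0=b+q_0\) in \(\Hk\),
\begin{align*}
L_\delta(f)-L_\delta(f_0)\ge{}&
2\delta B\Big[\norm{f^*-f}_1-\norm{f^*-f_0}_1
-\delta\Lambda\big(\norm q_1+\norm{q_0}_1\big)\Big]\\
&-3\delta^2\nH{q_0}^2-2\norm{f^*-f_0}_2^2 .
\end{align*}
\end{lemma}

\begin{proof}
Put \(y_f=|f^*(X)-f(X)|+\delta(\nH f-B)\). Then
\(L_\delta(f)=\delta^2B^2+2\delta B\,\E y_f+\E y_f^2\). For \(f\), use
\(\E y_f^2\ge0\) and \(\nH f-B\ge\inner bq_{\Hk}/B\ge-\Lambda\norm q_1\). For
\(f_0\), use
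\[
\nH{f_0}-B\le\frac{\nH{f_0}^2-B^2}{2B}\le\Lambda\norm{q_0}_1+\frac{\nH{q_0}^2}{2B}
\]
and \(\E y_{f_0}^2\le2\norm{f^*-f_0}_2^2+2\delta^2\nH{q_0}^2\).
\end{proof}

In a Sobolev model, every nonzero constant \(b\) satisfies the hypothesis with
\(\Lambda=\varsigma_0^{-1/2}\). From now on write
\(\norm q_\delta^2=\norm q_2^2+\delta^2\nH q^2\). Since
\(t^{2\alpha}\le\delta^{4\alpha-2}(t+\delta^2)\) for \(t\ge0\),
Assumption~\ref{ass:source} gives
\begin{equation}\label{eq:interp}
|\inner{f^*}q_{\Hk}|\le R\nH{T_k^\alpha q}\le R\delta^{2\alpha-1}\norm q_\delta .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:target}]
(i) Let \(q=f_\delta^\circ-f^*\). From
\(L_\delta(f_\delta^\circ)\le L_\delta(f^*)\) we get
\(\norm q_2^2+\delta^2\nH{f_\delta^\circ}^2\le\delta^2\nH{f^*}^2\le\delta^2R^2\).
This proves the norm bound. It also gives
\(\norm q_\delta^2\le-2\delta^2\inner{f^*}q_{\Hk}\), and \eqref{eq:interp}
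finishes the argument.

(ii) Lemma~\ref{lem:linear} with \(b=f_0=f^*\) gives
\(L_\delta(f)-L_\delta(f^*)\ge2\delta B(1-\delta\Lambda)\norm{f-f^*}_1\). Hence
every \(f\ne f^*\) has positive regret. The map \(t\mapsto\E|\varepsilon-t|\) has
derivative zero at zero. Along \(t\mapsto tf^*\), the objective in the statement
therefore has derivative \(2\delta^2B^2+2\delta B(\E|\varepsilon|-m)>0\) at
\(t=1\). So \(f^*\) does not minimize it.
\end{proof}

\subsection{Concentration tools for the upper bounds}
In this subsection \(Q\) is any number in \([e,e+\sqrt n]\), and
\(\ell,\lambda,\rho\) are defined from \(Q\) by \eqref{eq:tuning}. Put
\[
N=\lambda^{-1/\beta}=(n\ell)^{1/(2s+1)},\qquad \tau=\sqrt{N/n},\qquad
\zeta=\bar v/A_0^2 .
\]
Then \(\rho=\lambda^{\alpha+1/2}=N^{-s}\) and \(\tau=\sqrt\ell\,\rho\). Because
\(1\le\ell\lesssim\log n\), \(\beta<2s+1\) and \(\gamma<1/2\), each of \(\tau\),
\((n\lambda)^{-1}\) and \((\sqrt n\rho)^{-1}\) is \(O(n^{-c})\) for some
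\(c=c(\alpha,\beta)>0\). Our estimators have bounded regret, so we may assume
that \(n\) is large.

Let \(T_nf=n^{-1}\sum_if(X_i)k_{X_i}\). We use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item If \(C\log n/n\le t\le1\), then with probability at least \(1-1/n\),
\[
\big|\norm q_n^2-\norm q_2^2\big|\le
C\sqrt{\frac{\log n}{nt}}\,\big(\norm q_2^2+t\nH q^2\big)
\quad\text{for all }q\in\Hk .
\]
This is the operator Bernstein bound of \citet[Proposition~8]{rudi2015}, in the
form of \citet[Theorem~S1.4]{xie2026}, applied at level \(c_\beta t\le\sigma_1\).
We denote the event by \(\mathcal E_t\).
\item For \(t>0\),
\[
\E\Tr\{T_n(T_n+tI)^{-1}\}\le\E\log\det(I+T_n/t)
\le\sum_j\log(1+\sigma_j/t)\lesssim t^{-1/\beta}.
\]
The middle step is Hadamard's inequality in an eigenbasis of \(T_k\), followed by
Jensen's inequality.
\item Let \(\xi\) have independent coordinates, each in an interval of length
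\(2M\), and let \(F\) be convex and \(L\)-Lipschitz for the Euclidean norm.
Talagrand's inequality gives
\(\Pp(|F(\xi)-\E F(\xi)|>t)\le C\exp\{-ct^2/(LM)^2\}\)
\citep[Section~4.2]{ledoux2001}.
\end{enumerate}

\begin{lemma}[Corrected absolute loss]\label{lem:psi}
The function \(\Psi_{h,a}\) is a difference of two convex \(Ce^a\)-Lipschitz
functions, and
\[
\norm{\Psi_{h,a}'''}_\infty\le Ce^ah^{-2},\qquad
\norm{\partial_a\Psi_{h,a}}_\infty\le Ce^ah .
\]
If \(G\sim N(0,ah^2)\), then \(0\le\E\Psi_{h,a}(t+G)-|t|\le Ch\) for all \(t\).
\end{lemma}

\begin{proof}
The function \(\kappa_a\) is real, even and Schwartz. Its Fourier transform is
supported in \([-1,1]\) and is bounded, together with its derivative, by
\(Ce^a\). Fourier inversion and the inequality
\begin{equation}\label{eq:fourier}
\norm F_{L^1(\R)}\le C\big(\norm{\widehat F}_{L^2(\R)}+\norm{\widehat F'}_{L^2(\R)}\big),
\end{equation}
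which follows from Cauchy--Schwarz and Plancherel, show that
\(\norm{\kappa_a}_{L^1(\R)}\), \(\norm{\kappa_a}_\infty\) and
\(\norm{\kappa_a'}_\infty\) are at most \(Ce^a\). Splitting \(\kappa_a\) into
positive and negative parts in \eqref{eq:Psi} gives the first claim. Next,
\(\Psi_{h,a}''(t)=2h^{-1}\kappa_a(t/h)\). Since
\(\partial_a\kappa_a=-\kappa_a''/2\), we also have
\(\partial_a\Psi_{h,a}(t)=-h\kappa_a(t/h)\). Finally,
\(\kappa_a*N(0,a)=\kappa\), so \(\E\Psi_{h,a}(t+G)=\int|t-hu|\kappa(u)\,du\).
The last claim follows because \(\kappa\) is an even probability density.
\end{proof}

\begin{lemma}[First-stage fit]\label{lem:pilot}
We have \(\E\Tr S\lesssim N\), \(\E\,n^{-1}\sum_ih_i^2\lesssim\rho^2\), and
\[
\E\norm{Sf^*-f^*}_n^2\lesssim\rho^2,\qquad
\E\norm{S\varepsilon}_n^2\lesssim\tau^2,\qquad
\E(\widehat v-v)^2\lesssim\tau^2+n^{-1/2}.
\]
\end{lemma}

\begin{proof}
The trace bound is (F2). It implies the bounds on \(h_i\) and on
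\(\E\norm{S\varepsilon}_n^2=v\,\E\Tr(S^2)/n\), because \(0\preceq S\preceq I\).
The vector \(f^*-Sf^*\) consists of the values of
\(\lambda(T_n+\lambda I)^{-1}f^*\). On \(\mathcal E_\lambda\) we have
\((T_n+\lambda I)^{-1}\preceq2(T_k+\lambda I)^{-1}\), and hence
\begin{equation}\label{eq:bias}
\norm{Sf^*-f^*}_n\le\lambda\nH{(T_n+\lambda I)^{-1/2}T_k^\alpha g}
\le\sqrt2R\lambda^{\alpha+1/2}.
\end{equation}
Off that event the left side is at most \(R\). Lastly, \(v,\widehat v\le\bar v\)
gives
\[
|\widehat v-v|\le2\sqrt{\bar v}\,
\Big(\norm{\widetilde Y-f^*}_n+\big|\norm\varepsilon_n-\sqrt v\big|\Big),
\]
and \(\E(\norm\varepsilon_n-\sqrt v)^2\le\E|\norm\varepsilon_n^2-v|\le\bar v/\sqrt n\).
\end{proof}

Let \(\E_\varepsilon\) denote expectation given the design. Put
\(a_i=v(S^2)_{ii}/h_i^2\) and \(\Psi_i=\Psi_{h_i,a_i}\). Since
\((S^2)_{ii}\le S_{ii}\le\ell h_i^2/A_0^2\), both \(e^{a_i}\) and
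\(e^{\widehat a_i}\) are at most \(Q^\zeta\). Define \(\xi_i\) and \(B_i\) by
\begin{equation}\label{eq:split}
\begin{gathered}
\xi_i(t)=\Psi_i(\widetilde Y_i-t)-\E_\varepsilon\Psi_i(\widetilde Y_i-t),\\
\Psi_{h_i,\widehat a_i}(\widetilde Y_i-t)=|f^*(X_i)-t|+B_i(t)+\xi_i(t).
\end{gathered}
\end{equation}

\begin{lemma}[Bias and fluctuation]\label{lem:key}
If \(\zeta\) is small enough in terms of \(\alpha\) and \(\beta\), the following
hold.
\begin{enumerate}[label=(\roman*)]
\item \(\E\,n^{-1}\sum_i\sup_t|B_i(t)|\lesssim\rho\).
\item Let \(\mathcal T\subset[0,1]^n\times\R^n\) depend only on the design and
have at most \(e^D\) elements, where \(D\ge1\). For every \(M\ge1\),
\[
\bigg(\E_\varepsilon\max_{(w,t)\in\mathcal T}
\Big|\frac1n\sum_iw_i\xi_i(t_i)\Big|^2\bigg)^{1/2}
\lesssim Q^\zeta\bigg(M\sqrt{\frac Dn}+\frac1M\sqrt{\frac{\Tr S}n}\bigg).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
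(i) By Lemma~\ref{lem:psi}, replacing \(\widehat a_i\) by \(a_i\) changes the
loss by at most \(CQ^\zeta\ell h_i|\widehat v-v|\). Next,
\(S\preceq K/(n\lambda)\) gives \(S_{jj}\le(n\lambda)^{-1}\), and positive
semidefiniteness gives \(S_{ij}^2\le S_{ii}S_{jj}\). Therefore
\[
\sum_j|S_{ij}|^3\le(S^2)_{ii}\sqrt{\frac{S_{ii}}{n\lambda}}
\le\frac{\ell^{3/2}h_i^3}{\sqrt{n\lambda}} .
\]
In \(\E_\varepsilon\Psi_i((Sf^*)_i+\sum_jS_{ij}\varepsilon_j-t)\), replace the
\(\varepsilon_j\) one at a time by independent \(N(0,v)\) variables, as in
Lindeberg's method. The first two moments agree, so Taylor's theorem bounds the
total change by \(C\norm{\Psi_i'''}_\infty\sum_j|S_{ij}|^3\). The resulting
Gaussian sum has variance \(a_ih_i^2\), and Lemma~\ref{lem:psi} applies to it.
We obtain
\[
\sup_t|B_i(t)|\le|(Sf^*)_i-f^*(X_i)|
+Ch_i\Big(1+Q^\zeta\ell|\widehat v-v|+\frac{Q^\zeta\ell^{3/2}}{\sqrt{n\lambda}}\Big).
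\]
For small \(\zeta\), the expression in parentheses has bounded second moment,
since \(Q\le e+\sqrt n\). Cauchy--Schwarz and Lemma~\ref{lem:pilot} prove (i).

(ii) For \((w,t)\in\mathcal T\), put
\(F(z)=n^{-1}\sum_iw_i\Psi_i((Sf^*)_i+(Sz)_i-t_i)\). It satisfies
\(|F(z)-F(z')|\le CQ^\zeta\norm{S(z-z')}_n\). It is also a difference of two
convex functions that are \(CQ^\zeta/\sqrt n\)-Lipschitz for the Euclidean norm.
Write \(\varepsilon=\varepsilon'+\varepsilon''\), where \(\varepsilon_j'\) is
\(\varepsilon_j\mathbf 1\{|\varepsilon_j|\le M\}\) minus its mean. Then
\(\operatorname{Var}(\varepsilon_j'')\le\bar v^2/M^2\), so
\(\E_\varepsilon\norm{S\varepsilon''}_n^2\le\bar v^2\Tr(S)/(nM^2)\). Replacing
\(\varepsilon\) by \(\varepsilon'\) in
\(F(\varepsilon)-\E_\varepsilon F(\varepsilon)\) thus costs the second term of
the bound, uniformly over \(\mathcal T\). Applying (F3) to both convex parts and
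taking a union bound over \(\mathcal T\) gives the first term.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}: Regret of deconvolved adversarial training}
\textbf{Proof strategy.} The whole RKHS ball has too much entropy for
Lemma~\ref{lem:key}(ii) to be useful. We show that functions of small regret lie
in a thin cylinder, and that \(\widehat A\) is accurate on such cylinders. The
error of \(\widehat J\) is then at most half of the regret plus a term of the
desired order.

\begin{lemma}[Curvature off one direction]\label{lem:curv}
There is a unit vector \(e_0\in\Hk\) such that, with
\(f_\perp=f-\inner f{e_0}_{\Hk}e_0\),
\[
\Reg(f)\ge\tfrac14\delta^2\nH{f_\perp}^2\qquad\text{for all }f\in\Hk .
\]
\end{lemma}

\begin{proof}
Put \(x_f=|f^*(X)-f(X)|+\delta\nH f\), \(x^\circ=x_{f_\delta^\circ}\) and
\(m^\circ=\E x^\circ\). The variable \(x_f\) is nonnegative and convex in \(f\).
Optimality of \(f_\delta^\circ\) therefore gives
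\(\E(x^\circ)^2\le\E((1-t)x^\circ+tx_f)^2\) for \(0<t<1\). Letting
\(t\downarrow0\) shows that \(f_\delta^\circ\) minimizes
\[
f\mapsto\E[x^\circ x_f]=\E\big[x^\circ|f^*(X)-f(X)|\big]+\delta m^\circ\nH f .
\]
Both terms are continuous and convex. By the subdifferential sum rule, there is
\(z\) with \(\nH z\le1\) and \(\inner z{f_\delta^\circ}_{\Hk}=\nH{f_\delta^\circ}\)
such that \(-\delta m^\circ z\) is a subgradient of the first term at
\(f_\delta^\circ\). Choose a unit vector \(e_0\) with \(z\in\R e_0\). For
\(f\ne0\),
\[
\E[x^\circ(x_f-x^\circ)]\ge\delta m^\circ\big(\nH f-\inner zf_{\Hk}\big)
\ge\delta m^\circ\frac{\nH{f_\perp}^2}{2\nH f}.
\]
Consequently,
\[
\Reg(f)=\E(x_f-x^\circ)^2+2\E[x^\circ(x_f-x^\circ)]
\ge(\E x_f-m^\circ)^2+\delta m^\circ\frac{\nH{f_\perp}^2}{\nH f}.
\]
If \(m^\circ\ge\delta\nH f/2\), the second term suffices. Otherwise the first
term is at least \(\delta^2\nH f^2/4\), because \(\E x_f\ge\delta\nH f\).
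\end{proof}

\begin{lemma}[Uniform estimation of the absolute deviation]\label{lem:uniform}
Let \(r_n\le\delta\le1\), \(Q=e+\delta/\delta_n\) and \(u_0=\sqrt{\rho/\delta}\).
If \(\zeta\) is small enough, there are random variables \(U,Z\ge0\) with
\(\E U\lesssim\rho\) and \(\E Z^2\lesssim\rho^2\) such that
\[
\big|\widehat A(f)-\norm{f^*-f}_1\big|\le U+Z\Big(1+\frac{2\nH{f_\perp}}{u_0}\Big)
\qquad\text{whenever }\nH f\le2R .
\]
\end{lemma}

\begin{proof}
Take
\[
U=\frac1n\sum_i\sup_t|B_i(t)|+
\sup_{\nH q\le3R}\Big|\frac1n\sum_i|q(X_i)|-\norm q_1\Big| .
\]
By symmetrization and contraction \citep{ledoux1991}, the second term has mean
\(O(R/\sqrt n)\). Lemma~\ref{lem:key}(i) then gives \(\E U\lesssim\rho\). By
\eqref{eq:split}, it remains to bound \(\Xi(f)=n^{-1}\sum_i\xi_i(f(X_i))\).

If \(\delta\le\delta_n\), then \(Q\le e+1\) and \(\tau\asymp\rho\). The Lipschitz
property gives
\(|\Xi(f)|\le C(\norm{S\varepsilon}_n+\E_\varepsilon\norm{S\varepsilon}_n)\), and
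we take this bound as \(Z\).

Now let \(\delta>\delta_n\), so that \(Q\asymp\delta/\delta_n\). Consider the
cylinder \(\mathcal C(u)=\{f:\nH f\le2R,\ \nH{f_\perp}\le u\}\). For
\(\eta\ge1/n\), it has a \(2\eta\)-net in \(\norm\cdot_n\) of size at most
\(e^D\), where
\[
D=C\log n+C\log\det(I+u^2T_n/\eta^2).
\]
The first term accounts for the coefficient of \(e_0\). For the second, the
sample values of the RKHS ball of radius \(u\) form an ellipsoid with semiaxes
\(b_j=u\sqrt{\widehat\sigma_j}\), where \(\widehat\sigma_j\) are the eigenvalues
of \(T_n\). Discard the axes with \(b_j\le\eta/2\). A volume comparison covers
what remains by \(\prod_{b_j>\eta/2}(6b_j/\eta)\) balls of radius \(\eta/2\), and
\(\log(6b_j/\eta)\le C\log(1+b_j^2/\eta^2)\) for these axes.

Choose \(M=Q^{1/(6\beta)}\), \(\eta=\tau/M\) and \(u=2^ju_0\). We have
\[
\frac{\lambda u_0^2}{\tau^2}=\frac{\lambda^{1/2-\alpha}}{\delta\ell}
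\le\frac{\delta_n}\delta\lesssim\frac1Q .
\]
Also \(Q\lesssim1/\delta_n\le\lambda^{-1/2}\), so \(Q^{1/\beta}\lesssim\sqrt N\)
and \(\log n\lesssim NQ^{-1/\beta}\). Hence (F2) yields
\(\E D\lesssim4^{j/\beta}M^2NQ^{-1/\beta}\). The process \(\Xi\) is
\(CQ^\zeta\)-Lipschitz for \(\norm\cdot_n\). By Lemma~\ref{lem:key}(ii), the
variable \(Z_j=\sup_{\mathcal C(2^ju_0)}|\Xi|\) satisfies
\[
(\E Z_j^2)^{1/2}\lesssim
Q^\zeta\tau\Big(\frac1M+2^{j/\beta}M^2Q^{-1/(2\beta)}\Big)
\lesssim2^{j/\beta}Q^{\zeta-1/(6\beta)}\sqrt\ell\,\rho
\lesssim2^{j/\beta}\rho,
\]
provided that \(\zeta\le1/(12\beta)\). Set \(Z^2=\sum_{j\ge0}4^{-j}Z_j^2\). Since
\(\beta>1\), we have \(\E Z^2\lesssim\rho^2\). For a given \(f\), the smallest
\(j\ge0\) with \(\nH{f_\perp}\le2^ju_0\) gives
\(|\Xi(f)|\le2^jZ\le Z(1+2\nH{f_\perp}/u_0)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose first that \(r_n\le\delta\le1\), and work on \(\mathcal E_{\delta^2}\).
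For \(\nH f\le2R\), put \(q=f-f^*\). Since
\(L_\delta(f_\delta^\circ)\le\delta^2R^2\),
\begin{equation}\label{eq:qnorm}
\norm q_\delta^2\le\Reg(f)+C\delta^2 .
\end{equation}
Expanding \(\widehat J\) gives
\begin{equation}\label{eq:three}
\begin{aligned}
\widehat J(f)-\norm{\widetilde Y-f^*}_n^2-L_\delta(f)
={}&\big(\norm q_n^2-\norm q_2^2\big)-2\inner{\widetilde Y-f^*}q_n\\
&+2\delta\nH f\big(\widehat A(f)-\norm q_1\big).
\end{aligned}
\end{equation}

\proofstep{Step 1: the quadratic term.}
By (F1) and \eqref{eq:qnorm}, the first term is at most
\(\Reg(f)/8+C\delta\sqrt{\log n/n}\) in absolute value. Here
\(\sqrt{\log n/n}\lesssim\rho\).

\proofstep{Step 2: the linear term.}
Let \(S_\delta=K(K+n\delta^2I)^{-1}\). Cauchy--Schwarz in \(\Hk\) gives
\[
|\inner{S\varepsilon}q_n|\le
\norm{S_\delta^{1/2}S\varepsilon}_n\big(\norm q_n^2+\delta^2\nH q^2\big)^{1/2}.
\]
The second term of \eqref{eq:three} is thus at most \(CV\norm q_\delta\) in
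absolute value, where
\(V=\norm{Sf^*-f^*}_n+\norm{S_\delta^{1/2}S\varepsilon}_n\). By (F2) and
\(\delta_n^2\ge\lambda\),
\[
\E\norm{S_\delta^{1/2}S\varepsilon}_n^2
\lesssim\frac{\min\{N,\delta^{-2/\beta}\}}n\lesssim\tau^2Q^{-2/\beta}\lesssim\rho^2 .
\]
So \(\E V^2\lesssim\rho^2\). By \eqref{eq:qnorm},
\(CV\norm q_\delta\le\Reg(f)/8+C(V^2+\delta V)\).

\proofstep{Step 3: the mixed term.}
By Lemmas~\ref{lem:uniform} and~\ref{lem:curv}, the absolute value of the third
term is at most
\[
C\delta(U+Z)+\frac{C\delta Z\nH{f_\perp}}{u_0}
\le\frac{\Reg(f)}8+C\delta\Big(U+Z+\frac{Z^2}\rho\Big).
\]

\proofstep{Step 4: conclusion.}
The left side of \eqref{eq:three} is at most \(\Reg(f)/2+W\) in absolute value,
where \(W\) does not depend on \(f\) and \(\E W\lesssim\rho^2+\delta\rho\). The
function \(f_\delta^\circ\) is feasible by Proposition~\ref{prop:target}, so
\(\widehat J(\widehat f_\delta)\le\widehat J(f_\delta^\circ)\). Hence
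\(\Reg(\widehat f_\delta)\le4W\) on \(\mathcal E_{\delta^2}\). The complement has
probability at most \(1/n\), and the regret is bounded there. Since
\(\rho\le r_n\), the theorem follows for \(\delta\ge r_n\).

If \(\delta<r_n\), the estimator is \(\widehat f_{r_n}\). Its regret is at most
\(L_{r_n}(\widehat f_{r_n})\le\mathcal R_{r_n}(\widehat f_{r_n})+r_n^2R^2\), which
has expectation \(O(r_n^2)\).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:convex}: Adversarial training on fitted values}
\begin{proof}
As above, we may assume that \(\delta\ge r_n\). Now \(\rho=\tau=r_n\), and the
objective is \(\widehat J\) with \(\widehat A(f)\) replaced by
\(n^{-1}\sum_i|\widetilde Y_i-f(X_i)|\). This quantity is within
\(\norm{\widetilde Y-f^*}_n\) of \(n^{-1}\sum_i|f^*(X_i)-f(X_i)|\), so the
conclusion of Lemma~\ref{lem:uniform} holds with \(Z=0\). Repeating Steps 1--4
with \(V=\norm{\widetilde Y-f^*}_n\) proves the regret bound.

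Let \(\widetilde f\) be the KRR fit, whose sample values are \(\widetilde Y\). By
\eqref{eq:bias}, its bias given the design has RKHS norm \(O(\lambda^\alpha)\) on
\(\mathcal E_\lambda\). Its noise component has mean squared RKHS norm at most
\(v\E\Tr(S)/(n\lambda)\lesssim\lambda^{2\alpha}\). Thus
\(\nH{\widetilde f-f^*}=O_{\Pp}(\lambda^\alpha)\), and \(\widetilde f\) is
feasible with probability tending to one. By (F1) and Lemma~\ref{lem:pilot},
\(\norm{\widetilde f-f^*}_2=O_{\Pp}(r_n)\).

Put \(q=\bar f_\delta-\widetilde f\). Comparing the objective at
\(\bar f_\delta\) and at \(\widetilde f\) gives
\(\norm q_n^2+\delta^2\nH q^2\le-2\delta^2\inner{\widetilde f}q_{\Hk}\). On
\(\mathcal E_{\delta^2}\), \eqref{eq:interp} then yields
\(\norm q_\delta\lesssim\delta\nH{\widetilde f-f^*}+\delta^{2\alpha+1}\).
Finally, \(\delta\lambda^\alpha\le r_n+\delta^{2\alpha+1}\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}: Matching lower bound}
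\textbf{Proof strategy.} We add many small bumps to a fixed function and group
them into blocks. Within a block, most bumps have the same height, whose sign is
unknown. The remaining heights hide that sign from the data. A predictor that
knows the signs has a smaller \(L^1\) error than any estimator, and
Lemma~\ref{lem:linear} converts this gap into regret.

\begin{lemma}[Priors with a dominant atom]\label{lem:priors}
There are \(c_*\in(0,1]\) and probability measures \(\pi_+,\pi_-\) on \(\R\), with
all moments finite, such that \(\pi_\pm(\{\pm c_*\})\ge8/9\) and
\[
\mathrm{TV}\big(\pi_+*N(0,a),\ \pi_-*N(0,a)\big)\le Ce^{-a/4},\qquad a\ge1 .
\]
\end{lemma}

\begin{proof}
Let \(\chi\) be a real Schwartz function with \(\widehat\chi=1\) on \([-1,1]\),
and put \(\psi=\chi(\cdot-c_*)-\chi(\cdot+c_*)\). Its positive and negative parts
\(\psi_+\) and \(\psi_-\) have the same integral \(z\), and \(z\le1/8\) when
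\(c_*\) is small. With \([x]\) denoting the unit mass at \(x\), define
\[
\pi_+=\frac{[c_*]+\psi_-(u)\,du}{1+z},\qquad
\pi_-=\frac{[-c_*]+\psi_+(u)\,du}{1+z}.
\]
The Fourier transform of \(\pi_+-\pi_-\) is
\(2i\sin(c_*\omega)(1-\widehat\chi(\omega))/(1+z)\). It vanishes on \([-1,1]\)
and is bounded together with its derivative. Multiply it by \(e^{-a\omega^2/2}\)
and apply \eqref{eq:fourier}.
\end{proof}

All three lower bounds use the following prior. Let \(b\) be a fixed function.
Let \(\varphi_1,\varphi_2,\dots\) be finitely many functions with disjoint
supports and \(|\varphi_i|\le1\), and partition their indices into blocks. Give
each block \(l\) an independent uniform sign \(\omega_l\). For \(0<h\le1\), put
\(\Delta=c_*h\). Given the signs, draw the \(u_i\) independently, with
\(u_i/h\sim\pi_{\omega_l}\) for \(i\) in block \(l\). For such \(i\), put
\(w_i=\omega_l\Delta\). Define
\begin{equation}\label{eq:prior}
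f^*=b+\sum_iu_i\varphi_i,\qquad \bar q=\sum_iw_i\varphi_i .
\end{equation}

\begin{lemma}[Bayes bound for the absolute deviation]\label{lem:bayes}
There is an absolute constant \(C_0\) with the following property. Let the noise
be \(N(0,v)\). Fix the design and put \(n_i=\sum_j\varphi_i(X_j)^2\). Suppose that
at most \(m\) indices in each block have \(n_i>0\), where \(m\ge1\), and that
\begin{equation}\label{eq:condition}
C_0\,h^2\log(em)\max_in_i\le v .
\end{equation}
Then, for every estimator \(\widehat f=b+\widehat q\), every
\(0\le\vartheta\le1/20\) and every event \(G\),
\[
\E\Big[\mathbf 1_G\big(\norm{f^*-\widehat f}_1-\norm{f^*-b-\bar q}_1
-\vartheta\norm{\widehat q}_1\big)\Big]
\ge\frac\Delta{20}\sum_i\norm{\varphi_i}_1-Ch^2-3\Pp(G^c),
\]
where the expectation is over the prior and the noise.
\end{lemma}

\begin{proof}
\proofstep{Step 1: the signs cannot be recovered.}
The data are equivalent to statistics \(y_i\sim N(u_i,v/n_i)\), one for each
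\(i\) with \(n_i>0\), together with ancillary noise. These statistics are
independent given the \(u_i\). By Lemma~\ref{lem:priors} and
\eqref{eq:condition}, the laws of the data given \(\omega_l=1\) and given
\(\omega_l=-1\) are within \(Cm(em)^{-C_0/4}\le1/2\) in total variation. Fix
\(i\) in block \(l\) and a bounded statistic \(t\), and put \(x=|t-w_i|\). Since
\(|t-\Delta|+|t+\Delta|\ge2\Delta\), we get \(\E x\ge\Delta/2\).

\proofstep{Step 2: the exceptional heights cannot be fitted.}
Put \(r=|u_i-w_i|\). Then
\[
|u_i-t|-|u_i-w_i|\ge|x-r|-r=x-2\min\{x,r\}.
\]
Condition on \(\omega_l\), and let \(P_u\) be the law of the data given
\(u_i=u\). Only \(y_i\) depends on \(u\), so
\(\mathrm{TV}(P_u,P_{w_i})\le r/(2\sqrt{C_0}\,h)\). The event
\(\{dP_u/dP_{w_i}>2\}\) has \(P_u\)-probability at most twice this distance.
Therefore
\[
\E_{P_u}\min\{x,r\}\le2\cdot\mathbf 1\{r>0\}\,\E_{P_{w_i}}x+\frac{r^2}{\sqrt{C_0}\,h}.
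\]
Given \(\omega_l\), the event \(r>0\) has probability at most \(1/9\). In
particular, \(\E_{P_{w_i}}x\le\frac98\E[x\mid\omega_l]\). Also
\(\E r^2\le Ch^2\). Averaging gives \(\E\min\{x,r\}\le\E x/4+\Delta/16\) when
\(C_0\) is large. Together with Step 1, this yields
\[
\E\big[|u_i-t|-|u_i-w_i|\big]\ge\frac{\E x}2-\frac\Delta8
\ge\frac{\E x}4\ge\frac{\E|t|+\Delta}{20}.
\]
By homogeneity, for every real number \(\phi\),
\begin{equation}\label{eq:pointwise}
\E\big[|\phi u_i-t|-|\phi u_i-\phi w_i|-\vartheta|t|\big]\ge|\phi|\Delta/20 .
\end{equation}

\proofstep{Step 3: integration.}
Let \(F=f^*-b\), and let \(t(\cdot)\) be \(\widehat q\) clipped to \([-1,1]\).
Since \(\vartheta\le1\), we have pointwise
\[
|F-\widehat q|-\vartheta|\widehat q|\ge|F-t|-\vartheta|t|-2(|F|-1)_+ .
\]
The integral of the last term has expectation at most
\(2\E\norm F_2^2\le Ch^2\). The variable
\(\Gamma=\int(|F-t|-|F-\bar q|-\vartheta|t|)\,d\mu\) satisfies \(|\Gamma|\le3\).
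Applying \eqref{eq:pointwise} at each input gives
\(\E\Gamma\ge\Delta\sum_i\norm{\varphi_i}_1/20\). The lemma follows from
\(\E[\mathbf 1_G\Gamma]\ge\E\Gamma-3\Pp(G^c)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use \(Q,\ell,\lambda,\rho\) from \eqref{eq:tuning}, and \(N=\lambda^{-1/\beta}\).
Let \(b>0\) be the constant function of source norm \(R/2\). Put \(B=\nH b\),
\(\Lambda=\varsigma_0^{-1/2}\) and \(\delta_0=1/(200\Lambda)\).

\proofstep{Step 1: construct the prior.}
Fix a smooth \(\varphi:(0,1)^d\to[0,1]\) with compact support that equals one
outside a set of volume \(1/200\). For a partition of the torus into \(J\)
congruent cubes, let \(\varphi_{J,1},\dots,\varphi_{J,J}\) be its rescaled
copies. For each fixed \(a\ge0\),
\begin{equation}\label{eq:bumps}
\Big\lVert\sum_iz_i\varphi_{J,i}\Big\rVert_{H^{ad}}^2
\lesssim J^{2a}\cdot\frac1J\sum_iz_i^2 .
\end{equation}
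For integer orders this follows by scaling, and for other orders by
interpolation.

Let \(N_0\) be the largest power of \(2^d\) not exceeding \(N\). Let \(D\) be the
largest power of \(2^d\) with \(D\le N_0\) and \(D^\beta\delta\rho\le1\). Use the
prior \eqref{eq:prior} with \(\varphi_i=\varphi_{N_0,i}\), with blocks given by
the partition into \(D\) cubes, and with \(h=\theta\rho\) for a small constant
\(\theta>0\). The number of indices in a block is
\[
m=N_0/D\lesssim1+(\delta\rho/\lambda)^{1/\beta}
=1+\big(\delta\lambda^{\alpha-1/2}\big)^{1/\beta}\lesssim Q^2 .
\]

\proofstep{Step 2: check the conditions.}
By Chernoff's inequality, for large \(n\), with probability at least \(1/2\)
every small cube contains at most \(2n/N_0\) design points. We condition on such
a design, which costs a factor of two because the regret is nonnegative. Then
\[
h^2\log(em)\max_in_i\lesssim\theta^2\rho^2\ell\,n/N=\theta^2,
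\]
so \eqref{eq:condition} holds for small \(\theta\).

Let \(G=\{N_0^{-1}\sum_iu_i^2\le C_1h^2\}\), where \(C_1\) exceeds the second
moments of \(\pi_\pm\). Given the signs, the \(u_i/h\) are independent with all
moments bounded. Rosenthal's inequality shows that \(\Pp(G^c)\) decays faster
than any power of \(n\). On \(G\), \eqref{eq:bumps} bounds the source norm of
\(f^*-b\) by \(CN^sh=C\theta\). So \(f^*\) satisfies Assumption~\ref{ass:source}
on \(G\) when \(\theta\) is small. The supremum of any nonnegative risk is
therefore at least its prior average restricted to \(G\). Note also that
\(h^2+\Pp(G^c)=o(\Delta)\), uniformly in \(\delta\).

\proofstep{Step 3: small radii.}
Lemma~\ref{lem:bayes} with \(\vartheta=0\) gives
\(\E[\mathbf 1_G\norm{f^*-\widehat f}_1]\gtrsim\rho\). Hence
\(\sup_g\E\norm{f^*-\widehat f}_2^2\ge c_1\rho^2\) for some \(c_1>0\). Moreover,
\(\Reg(\widehat f)\ge\norm{f^*-\widehat f}_2^2-\delta^2R^2\). So there is
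\(c_2\in(0,1]\) such that the worst-case regret is at least \(c_1\rho^2/2\)
whenever \(\delta\le c_2\rho\). In this range \(\delta\le\delta_n\) and
\(\rho\asymp r_n\), and the theorem follows.

\proofstep{Step 4: the remaining radii.}
Let \(\delta>c_2\rho\). Keep \(c_2\) fixed and allow \(\theta\) to be decreased.
We compare \(\widehat f\) with
\[
f_0=b+q_0,\qquad q_0=\Delta\sum_{l=1}^D\omega_l\varphi_{D,l}.
\]
The functions \(q_0\) and \(\bar q\) agree outside a set of volume \(1/100\), and
they differ by at most \(\Delta\). Thus \(\norm{q_0-\bar q}_1\le\Delta/100\) and
\(\delta\Lambda\norm{q_0}_1\le\Delta/200\). By \eqref{eq:bumps} and the choice of
\(D\),
\[
\delta^2\nH{q_0}^2\le C\delta^2\Delta^2D^\beta\le C\theta\delta\Delta,\qquad
\E\norm{f^*-f_0}_2^2\le Ch^2\le C\theta\delta\Delta,
\]
where \(C\) does not depend on \(\theta\). Lemma~\ref{lem:linear} and
Lemma~\ref{lem:bayes}, with \(\vartheta=\delta\Lambda\), now give
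\[
\E[\mathbf 1_G\Reg(\widehat f)]\ge
2\delta B\Delta\Big(\frac{199}{4000}-\frac1{100}-\frac1{200}-o(1)\Big)
-C\theta\delta\Delta .
\]
For small \(\theta\) and large \(n\), this is at least \(c\delta\rho\).

It remains to note that \(\delta\rho\gtrsim r_n^2\) in this range. If
\(\delta\le\delta_n\), then \(\delta\gtrsim\rho\asymp r_n\). Otherwise
\(\delta\rho=\delta r_n\ell^{-\gamma}\gtrsim\delta_nr_n\ge r_n^2\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:input}: Regret under input-space attacks}
\begin{proof}
\proofstep{Step 1: upper bound.}
Let \(c_f(x)\) and \(o_f(x)\) be the midpoint and the half-length of the smallest
closed interval containing \(f(\mathcal U(x))\). Then \(o_f\in[0,1]\) and
\(L_{\mathcal U}(f)=\E(|f^*-c_f|+o_f)^2\). Run the first stage with
\(Q=e+\sqrt n\), so that \(\rho\asymp(n\log n)^{-\gamma}\). Take a \(2\rho\)-net
contained in \(\mathcal F\) of size at most \(e^D\), where
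\(D\asymp\rho^{-p}=N^{ps}\). Restricting to the net increases
\(\inf L_{\mathcal U}\) by \(O(\rho)\). Let \(\widehat f\) minimize
\[
\norm{\mathbf Y-c_f}_n^2+\norm{o_f}_n^2+\frac2n\sum_io_f(X_i)\,
\Psi_{h_i,\widehat a_i}\big(\widetilde Y_i-c_f(X_i)\big)
\]
over the net. By \eqref{eq:split}, this criterion equals
\[
\norm\varepsilon_n^2+\big\lVert|f^*-c_f|+o_f\big\rVert_n^2
+2\inner\varepsilon{f^*-c_f}_n
+\frac2n\sum_io_f(X_i)(B_i+\xi_i)(c_f(X_i)).
\]
The first term does not depend on \(f\). By symmetrization and the maximal
inequality for finite classes, the second and third terms deviate from
\(L_{\mathcal U}(f)\) and from zero by \(O(\sqrt{D/n})\) in expectation, uniformly
over the net. Lemma~\ref{lem:key} with \(M=N^{(1-ps)/4}\) bounds the expected
maximum of the last term in absolute value by \(C\rho+CQ^\zeta\tau/M\). Since
\(ps<1\), all of these bounds are \(O(\rho)\) when \(\zeta\) is small enough.

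\proofstep{Step 2: lower bound.}
For linear predictors and Euclidean balls of radius \(\delta\), the risk
\(L_{\mathcal U}\) is \(L_\delta\) for the linear kernel. Let \(b(x)=Bx_1\), where
\(0<B\le1/4\) is small enough that \(b\) has source norm at most \(R/2\) in the
Sobolev model. On the circle, \(\norm{z\cdot x}_1=2|z|/\pi\). So
Lemma~\ref{lem:linear} holds for the linear kernel with \(\Lambda=\pi/2\). Assume
that \(\delta\Lambda\le1/200\).

Take \(Q=e+\sqrt n\). Use the prior \eqref{eq:prior} with a single block,
\(\varphi_i=b\,\varphi_{N_0,i}\), and \(h=\theta\rho\). Here
\(\log(em)\lesssim\log n\lesssim\ell\), and multiplication by \(b\) is bounded on
\(H^s\). Step 2 of the preceding proof therefore applies unchanged.

Compare with \(f_0=b+q_0\in\mathcal F\), where \(q_0=\omega_1\Delta b\). We have
\[
\sum_i\norm{\varphi_i}_1\ge0.6B,\qquad
\norm{q_0-\bar q}_1\le\frac{\Delta B}{200},\qquad
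\delta\Lambda\norm{q_0}_1\le\frac{\Delta B}{200}.
\]
The quadratic terms in Lemma~\ref{lem:linear} have expectation \(O(h^2)\), which
is \(o(\delta\Delta)\) because \(\delta\) is fixed. Lemmas~\ref{lem:linear}
and~\ref{lem:bayes} give worst-case regret at least
\(c\delta\Delta\asymp(n\log n)^{-\gamma}\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:agnostic}: Logarithmic regret without smoothness}
\begin{proof}
In this proof constants may depend on \(\delta\), \(v\), \(k\) and \(\mu\).

\proofstep{Step 1: upper bound.}
Comparison with the zero function gives \(\nH{f_\delta^\circ}\le1/\delta\). Put
\(a=(\log n)/4\) and \(h=\sqrt{v/a}\), and minimize
\[
\widehat J(f)=\norm f_n^2-2\inner{\mathbf Y}f_n+\delta^2\nH f^2
+\frac{2\delta\nH f}n\sum_i\Psi_{h,a}\big(Y_i-f(X_i)\big)
\]
over \(\nH f\le1/\delta\). By Lemma~\ref{lem:psi}, \(\E\widehat J(f)\) is within
\(Ch\) of \(L_\delta(f)-\norm{f^*}_2^2\). The function \(\Psi_{h,a}\) is
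\(Cn^{1/4}\)-Lipschitz, so \(\Psi_{h,a}(Y)\) has variance \(O(n^{1/2})\). Apply
symmetrization and contraction to \(f(X)^2\), to \(Yf(X)\), and to
\(\Psi_{h,a}(Y-f(X))-\Psi_{h,a}(Y)\). This gives
\(\E\sup_f|\widehat J(f)-\E\widehat J(f)|\lesssim n^{-1/4}\). The regret is
therefore \(O(h+n^{-1/4})=O((\log n)^{-1/2})\). With \(|\cdot|\) in place of
\(\Psi_{h,a}\), the same argument proves the bound \(O(n^{-1/2})\) for the
noisy-response risk stated after the theorem.

\proofstep{Step 2: lower bound.}
Since \(T_k\ne0\), there is a function \(g_0\) with \(|g_0|\le1/2\) such that
\(b=\E[g_0(X)k_X]\) is nonzero. Then \(|b|\le B=\nH b\le1/2\) and
\(\inner bq_{\Hk}=\E[g_0(X)q(X)]\). So \(\norm b_1>0\), and
Lemma~\ref{lem:linear} holds with \(\Lambda=1/(2B)\). Put
\(\delta_0=1/(40\Lambda)\).

Because \(\mu\) is atomless, the input space can be partitioned into \(n^3\)
sets \(E_i\) of equal mass. Use the prior \eqref{eq:prior} with a single block,
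\(\varphi_i=b\mathbf 1_{E_i}\), and \(h=\theta/\sqrt{\log n}\). With probability
at least \(1/2\), no \(E_i\) contains two design points. For such a design,
\(n_i\le1\) and we may take \(m=n\). Condition~\eqref{eq:condition} then holds
for a small constant \(\theta\).

On \(G=\{n^{-3}\sum_iu_i^2\le1\}\) we have \(\norm{f^*}_2\le1\), and
\(\Pp(G^c)\le Ch^2\) by Markov's inequality. The function
\(\bar q=\omega_1\Delta b\) lies in \(\Hk\), so we take \(q_0=\bar q\).
Lemmas~\ref{lem:linear} and~\ref{lem:bayes} give
\[
\E[\mathbf 1_G\Reg(\widehat f)]\ge
2\delta B\Big(\frac1{20}-\frac1{40}\Big)\Delta\norm b_1-Ch^2
\gtrsim\frac1{\sqrt{\log n}}
\]
for large \(n\).
\end{proof}

\begin{thebibliography}{99}
\bibitem[Cai and Low(2011)]{cai2011}
Cai, T.~T. and Low, M.~G. (2011). Testing composite hypotheses, Hermite
polynomials and optimal estimation of a nonsmooth functional.
\emph{Annals of Statistics}, 39.

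\bibitem[Caponnetto and De~Vito(2007)]{caponnetto2007}
Caponnetto, A. and De~Vito, E. (2007). Optimal rates for the regularized
least-squares algorithm. \emph{Foundations of Computational Mathematics}, 7.

\bibitem[Carroll and Hall(1988)]{carroll1988}
Carroll, R.~J. and Hall, P. (1988). Optimal rates of convergence for
deconvolving a density. \emph{Journal of the American Statistical Association}, 83.

\bibitem[Dattner et~al.(2016)]{dattner2016}
Dattner, I., Rei\ss, M., and Trabs, M. (2016). Adaptive quantile estimation in
deconvolution with unknown error distribution. \emph{Bernoulli}, 22.

\bibitem[Fan(1991)]{fan1991}
Fan, J. (1991). On the optimal rates of convergence for nonparametric
deconvolution problems. \emph{Annals of Statistics}, 19.

\bibitem[Han et~al.(2020)]{han2020}
Han, Y., Jiao, J., and Mukherjee, R. (2020). On estimation of \(L_r\)-norms in
Gaussian white noise models. \emph{Probability Theory and Related Fields}, 177.

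\bibitem[Imaizumi(2023)]{imaizumi2023}
Imaizumi, M. (2023). Sup-norm convergence of deep neural network estimators for
nonparametric regression by adversarial training. arXiv:2307.04042.

\bibitem[Ledoux(2001)]{ledoux2001}
Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American
Mathematical Society.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Lepski et~al.(1999)]{lepski1999}
Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the
\(L_r\) norm of a regression function. \emph{Probability Theory and Related
Fields}, 113.

\bibitem[Loustau and Marteau(2015)]{loustau2015}
Loustau, S. and Marteau, C. (2015). Minimax fast rates for discriminant analysis
with errors in variables. \emph{Bernoulli}, 21.

\bibitem[Madry et~al.(2018)]{madry2018}
Madry, A., Makelov, A., Schmidt, L., Tsipras, D., and Vladu, A. (2018). Towards
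deep learning models resistant to adversarial attacks. In \emph{ICLR}.

\bibitem[Peng(2026)]{peng2026}
Peng, J. (2026). On optimality of adversarial training for shallow ReLU networks
in regression. arXiv:2612.32116.

\bibitem[Peng and Yang(2025)]{peng2025}
Peng, J. and Yang, Y. (2025). Adversarial learning for nonparametric regression:
Minimax rate and adaptive estimation. arXiv:2506.01267.

\bibitem[Ribeiro et~al.(2025)]{ribeiro2025}
Ribeiro, A.~H., V\"avinggren, D., Zachariah, D., Sch\"on, T.~B., and Bach, F.
(2025). Kernel learning with adversarial features: Numerical efficiency and
adaptive regularization. In \emph{NeurIPS}. arXiv:2510.20883.

\bibitem[Rudi et~al.(2015)]{rudi2015}
Rudi, A., Camoriano, R., and Rosasco, L. (2015). Less is more: Nystr\"om
computational regularization. In \emph{NeurIPS}.

\bibitem[Stefanski and Carroll(1990)]{stefanski1990}
Stefanski, L.~A. and Carroll, R.~J. (1990). Deconvoluting kernel density
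estimators. \emph{Statistics}, 21.

\bibitem[Xie and Huo(2026)]{xie2026}
Xie, Y. and Huo, X. (2026). The noise premium in adversarial training for kernel
regression. arXiv:2607.27995.

\bibitem[Xing et~al.(2021)]{xing2021}
Xing, Y., Zhang, R., and Cheng, G. (2021). Adversarially robust estimate and
risk analysis in linear regression. In \emph{AISTATS}.
\end{thebibliography}
\end{document}
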